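\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\Sc{\mathcal{S}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{\LARGE A Tight Worst-Case Exponent for Huber-Penalized Hierarchical
Generalized Nash Equilibrium Seeking with Predetermined Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical regularization scheme of Tatarenko, Latafat, and Bemporad
reaches the variational generalized Nash equilibrium of a strongly monotone
game with squared error $O(1/t)$. We ask how much can be gained by changing
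only its stepsizes and regularization weights. Let
$p=\log_2(1+\sqrt2)\approx1.272$. We prove that no predetermined nonnegative
schedule guarantees worst-case squared error $O(1/t^q)$ with $q>p$ for every
bound on the initial distance. In fact, a schedule that is this fast on affine
two-player games has a worst-case error that tends to infinity. The lower bound
uses the Huber penalty, unbounded action sets, and an unrestricted number of
players, while all regularity constants are fixed. We also give a schedule with
error $O(1/t^p)$ at every iteration. It applies to games without a potential and
to every admissible penalty profile, under a local error bound and a smoothness
condition on the penalty. For bounded action sets, a distributed variant with
long mixing steps has the same rate.
\end{abstract}

\begin{IEEEkeywords}
Variational generalized Nash equilibrium, hierarchical variational inequality,
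lower bounds, silver stepsizes
\end{IEEEkeywords}

\section{Introduction}
When the players of a game share nonlinear constraints, projecting onto the
joint feasible set is expensive, and multiplier methods require additional
variables. Tatarenko, Latafat, and Bemporad~\cite{TLB} avoid both. They compute
the variational generalized Nash equilibrium (v-GNE) by the iteration
\begin{equation}\label{eq:alg}
a(t+1)=\Pi_{\A}\bigl[a(t)-\gamma_tP(a(t))-\tau_tM(a(t))\bigr],
\end{equation}
where $\A$ is the product of the local action sets, $M$ is the strongly monotone
pseudo-gradient, and $P$ is the gradient of a smooth penalty for the shared
constraints. With constant $\gamma_t$ and polynomially decaying $\tau_t$, they
bound the squared distance to the v-GNE by $O(1/t^{2/3})$ under a local error
bound and by $O(1/t)$ under a global one. They also obtain $O(1/t)$ over a
network with bounded action sets.

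Iteration~\eqref{eq:alg} is related to hybrid steepest descent~\cite{Yamada} and
to Halpern's method, for which a linear error bound likewise gives squared error
$O(1/t)$~\cite{Barros}. Fast methods for hierarchical variational inequalities
(VIs) with a merely monotone upper level use inertia and come with residual and
gap estimates~\cite{Bot}. Methods that store more than the current action can be
faster: for strongly convex programs with affine constraints, primal--dual
acceleration gives $O(1/t^2)$~\cite{CP}. These results do not determine what
\eqref{eq:alg} itself can achieve.

For the minimization of one smooth convex function, the analogous question has
been answered. Put
\[
\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.272 .
\]
The silver stepsizes of Altschuler and Parrilo~\cite{AP} reduce the objective gap
to $O(1/t^p)$ at selected times, also in the presence of projections~\cite{BA}.
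A series of lower bounds that began with~\cite{MC} showed that $p$ is
optimal~\cite{YL,LY,JH}. If the gap must be small at all times, the optimal
exponent is $2p/(1+p)$~\cite{ZLDC,YL}. Neither the upper nor the lower bounds
cover~\eqref{eq:alg}. The upper bounds use an objective function, which a game
need not have. The lower bounds concern a fixed function, whereas in
\eqref{eq:alg} the ratio $\tau_t/\gamma_t$ may change at every step. Moreover,
the term $\tau_tM$ can contract the iterates by an arbitrarily large cumulative
factor, or reverse their sign.

In this paper, we show that $p$ is nevertheless the exact worst-case exponent
of~\eqref{eq:alg} on a class of games with the Huber penalty, which is the
penalty used in the experiments of~\cite{TLB}. Our contributions are the
following.
\begin{itemize}
\item We prove that no predetermined nonnegative schedule $(\gamma_t,\tau_t)$,
chosen independently of the initial distance, has a worst-case exponent above
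$p$ (Theorem~\ref{th:lower}). No boundedness, monotonicity, or summability is
required of either sequence. The hard games have fixed constants and satisfy
Slater's condition and a global error bound. Their action sets are unbounded,
and their number of players grows with the horizon.
\item We give a schedule with squared error $O(1/t^p)$ at all times
(Theorem~\ref{th:upper}). It needs a local error bound and the smoothness
condition of Assumption~\ref{as:smooth}, but no potential. Under this condition
it improves both centralized rates of~\cite{TLB} without changing the iteration.
\item For bounded action sets and a connected undirected network, we obtain the
same rate with one communication round per iteration, by lengthening the mixing
step as well (Theorem~\ref{th:distr}).
\end{itemize}

Several tools come from the study of gradient descent. Chains of two-coordinate
functions that pass a displacement forward at long steps are due to Jung, Cho,
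and Yun (see the account in~\cite{LY}). Bending the trajectory between long steps,
and analyzing the resulting product recursively, are due to Ye and Liu~\cite{YL};
see also the backward constructions in~\cite{JH}. Lemmas~\ref{lem:select}
and~\ref{lem:relay} are versions of these ideas. What we add is a chain that
survives arbitrary regularization, with the local constraints absorbing the
overshoot, and an argument that a fast rate forces this chain to amplify without
bound. The upper bound perturbs the concatenation arguments of~\cite{ZJ,GSW}.

Section~\ref{sec:problem} describes the setting. Section~\ref{sec:lower} proves
the lower bound. Sections~\ref{sec:upper} and~\ref{sec:distr} treat the
centralized and distributed upper bounds. Three technical lemmas are proved in
the Appendix.

\subsection{Notation}
Norms are Euclidean, and $[\cdot]_+$ is the componentwise positive part. For a
closed convex set $X$, $\Pi_X$ is the projection and $\mathcal N_X$ the normal
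cone. Intervals of time indices consist of integers. For a finite interval $I$
we write $\gamma(I)=\sum_{t\in I}\gamma_t$ and $\tau(I)=\sum_{t\in I}\tau_t$.

\section{Problem Formulation}\label{sec:problem}
Player $i$ chooses $a^i\in\A^i$ and has cost $J^i(a)$, where
$a\in\A=\prod_i\A^i\subseteq\R^D$. The shared constraint set is
$\C=\{a:g(a)\le0\}$, and the pseudo-gradient $M$ has blocks
$M^i=\nabla_{a^i}J^i$. A v-GNE is a point $a^\star\in\A\cap\C$ with
$\langle M(a^\star),a-a^\star\rangle\ge0$ for all $a\in\A\cap\C$.

\begin{assumption}\label{as:game}
The sets $\A^i$ are closed and convex, the components $g_j$ of $g$ are convex and
continuously differentiable, and $\A\cap\C\neq\emptyset$. On $\A$, the mapping
$M$ is $\mu$-strongly monotone and $L_M$-Lipschitz continuous.
\end{assumption}
The v-GNE then exists and is unique~\cite{FP}. Let $B>0$ be an upper bound on
$\|M(a^\star)\|$.

\begin{assumption}\label{as:eb}
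$\dist(a,\A\cap\C)\le\kappa\|[g(a)]_+\|$ for all $a\in\A$ with
$\|a-a^\star\|\le1$.
\end{assumption}
The error bound is \emph{global} if it holds on all of $\A$.

Following~\cite{TLB}, a profile $\psi:[0,\infty)\to[0,\infty)$ is
\emph{admissible} if it is convex and continuously differentiable,
$\psi(0)=\psi'(0)=0$, and $\psi(s)\ge c_\psi s\min\{s,S_0\}$ for some
$c_\psi,S_0>0$. Examples are $s^2/2$ and the Huber profile, given by
$\psi'(s)=\min\{s,1\}$. The penalty is $\Psi=\sum_j\psi([g_j]_+)$, and
$P=\nabla\Psi$. Both vanish on $\C$.

\begin{assumption}\label{as:smooth}
$\Psi(b)\ge\Psi(a)+\langle P(a),b-a\rangle+\frac1{2L}\|P(a)-P(b)\|^2$ for all
$a,b\in\A$.
\end{assumption}
\begin{remark}
This standard inequality holds if $P$ is $L$-Lipschitz on $\R^D$. The assumption
in~\cite{TLB} is that $P$ is Lipschitz on an open convex neighborhood of $\A$.
For compact $\A$ this implies Assumption~\ref{as:smooth} with some $L$, because
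the auxiliary point $b-(P(b)-P(a))/L$ of the usual proof lies in the neighborhood
when $L$ is large. For unbounded $\A$ we do not claim this implication.
\end{remark}

\begin{definition}\label{def:exp}
A \emph{schedule} is a fixed sequence $(\gamma_t,\tau_t)_{t\ge0}$ in
$[0,\infty)^2$. Given a class $\G$ of games, let $\mathcal E_t(R)$ be the
supremum of $\|a(t)-a^\star\|^2$ under~\eqref{eq:alg}, over all games in $\G$ and
all $a(0)\in\A$ with $\|a(0)-a^\star\|\le R$. The schedule \emph{attains the
exponent $q$} on $\G$ if $\mathcal E_t(R)=O(t^{-q})$ for every $R>0$.
\end{definition}

Let $\G_0$ be the class of games, with any finite number of players, that use the
Huber profile and satisfy Assumptions~\ref{as:game}--\ref{as:smooth} with
\[
\mu=1,\qquad L_M=2,\qquad B=2,\qquad\kappa=1,\qquad L=10 .
\]
We further require that the error bound be global, that $P$ be $10$-Lipschitz on
$\R^D$, and that Slater's condition hold.

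\section{Lower Bound for Predetermined Schedules}\label{sec:lower}
Fix $q>p$. Throughout this section, we consider a schedule for which
\begin{equation}\label{eq:H}
\|a(t)-a^\star\|^2\le C_0t^{-q},\qquad t\ge1,
\end{equation}
holds for all games in $\G_0$ with $\A=\R\times\R$ and affine $M$ and $g$,
whenever $\|a(0)-a^\star\|\le1$. We first show that such a schedule takes many
long steps. We then construct games on which these steps amplify the error.

\subsection{Two-Player Test Games}
\begin{lem}\label{lem:test}
Let~\eqref{eq:H} hold and put $e_s=\sqrt{C_0}\,s^{-q/2}$ for $s\ge1$.
\begin{enumerate}
\item[(i)] If $I\subseteq[s,\infty)$ is a finite interval and $\tau(I)\ge\theta$
with $8e_s\le\theta\le1$, then $\gamma(I)\ge\theta^2/(26e_s^2)$.
\item[(ii)] If $e_t\le1/2$, then $\tau_t\le4e_t(1+\gamma_t)$.
\item[(iii)] $\prod_{j<t}\max\{1-2\tau_j,\frac12\}\le C_0t^{-q}$. In particular,
$\sum_t\tau_t=\infty$.
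\item[(iv)] There is $\mu_0\in[1,2]$ such that, with $\beta_t=1-\mu_0\tau_t$ and
$\pi_t=\prod_{j<t}\beta_j$, we have $\pi_t\ne0$ and $\pi_t\to0$. Moreover,
$\pi_s=\pi_t$ with $s<t$ holds only if $\tau([s,t))=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $a=(x,y)$. For $r\in(0,1]$, take $M(a)=(x-r,y-1)$ and
$g_\pm(a)=y\pm rx$. The v-GNE is $0$, since $-M(0)=\nabla g_+$. Lowering $y$ by
$\max_\pm[g_\pm]_+$ restores feasibility, and $P$ is $2$-Lipschitz, so the game
lies in $\G_0$. The first component of $P$ satisfies
\[
|P^1(a)|=r\,\bigl|\psi'([g_+]_+)-\psi'([g_-]_+)\bigr|\le2r^2|x| .
\]
Start at $a(0)=0$. Then $|x(t)|\le e_s$ for $t\ge s$. Summing
$x(t+1)-x(t)=\tau_t(r-x(t))-\gamma_tP^1(a(t))$ over $I$ gives
\[
(r-e_s)\,\tau(I)\le2e_s+2r^2e_s\,\gamma(I).
\]
For $r=8e_s/\theta$ the left side is at least $7e_s$, which proves (i). The
choice $r=1$, $I=\{t\}$, $s=t$ proves (ii).

Now let $g\equiv-1$ and $\|a(0)\|=1$. For $M(a)=(x+y,y-x)$, step $j$ multiplies
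$\|a\|^2$ by $1-2\tau_j+2\tau_j^2\ge\max\{1-2\tau_j,\frac12\}$. This proves
(iii). For $M(a)=\mu_0a$ we have $a(t)=\pi_ta(0)$, so $\pi_t\to0$. The other
conditions in (iv) exclude only countably many values of $\mu_0$.
\end{proof}

\subsection{Chains of Long Steps}
Fix $\alpha$ with $p<\alpha<\min\{q,p+\frac12\}$, and let
$\chi=4^{p-\alpha}\in(\frac12,1)$. Choose $\delta\in(0,\frac1{10}]$ with
$(1-2\delta)/(1+2\delta)\ge\chi$, and set
\[
\Omega=2+4\delta^{-2}\exp(\delta^{-2}),\qquad K=1+\Omega/\delta,\qquad
\lambda=3K/\delta .
\]
Write $\beta(I)=\prod_{t\in I}\beta_t$. If $\tau(I)\le\frac14$, then
$\beta_t\in[\frac12,1]$ on $I$ and $\beta(I)\ge\frac12$.

\begin{definition}
A \emph{chain} from $s$ to $T\ge s$ is a list $s-1=t_0<t_1<\dots<t_k=T$ whose gaps
$I_i=(t_{i-1},t_i)$ satisfy $\tau(I_i)\le\frac14$, and with
$\gamma_{t_i}\ge\lambda/3$ for $1\le i<k$. Its \emph{score} is
\[
\prod_{i=1}^{k}\frac{\beta(I_i)}{\lambda+\gamma(I_i)}\;
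\prod_{i=1}^{k-1}\chi\gamma_{t_i}.
\]
Let $\Sc(s,T)$ be the largest score, or $0$ if there is no chain.
\end{definition}
If $\gamma_T\ge\lambda/3$, a chain ending at $T$ can be joined to a chain starting
from $T+1$. The new score is $\chi\gamma_T$ times the product of the two scores.
The following selection lemma is proved in the Appendix.

\begin{lem}\label{lem:select}
From any list $b_1,\dots,b_{n-1}\ge0$ one can select $k\ge0$ entries, each at
least $\lambda/3$, such that
\[
\frac{\prod_{j\ \mathrm{selected}}\chi b_j}{\prod_{i=0}^k(\lambda+s_i)}
\ge\frac1{\lambda n^\alpha}.
\]
Here $s_0,\dots,s_k$ are the sums of the runs of unselected entries, which may be
empty.
\end{lem}

\begin{lem}\label{lem:score}
Let~\eqref{eq:H} hold. Then $\gamma_t\ge\lambda$ for infinitely many $t$. For
every sufficiently large $s$, we have $\Sc(s,T)>0$ for all $T\ge s$, and
$\Sc(s,T)\to\infty$ as $T\to\infty$.
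\end{lem}
\begin{proof}
\emph{One window.} We claim that for every large $s$ there is $T\ge s$ with
\begin{equation}\label{eq:window}
\tau([s,T))\le\tfrac14,\qquad\gamma_T\ge\lambda,\qquad
\chi\gamma_T\,\Sc(s,T)\ge4 .
\end{equation}
Let $n$ be the first index with $\tau([s,n])\ge\frac14$. Put
$\zeta=(q-\alpha)/2$ and $\theta_j=\frac14(1-2^{-\zeta})2^{-\zeta j}$. Since
$\sum_{j\ge0}\theta_j=\frac14$, some interval $I=[2^js,2^{j+1}s)\cap[s,n]$ has
$\tau(I)\ge\theta_j$. For large $s$ we have $8e_{2^js}\le\theta_j$ for all $j$.
Let $m\le2^{j+1}s$ be the number of indices in $[s,\max I]$.
Lemma~\ref{lem:test}(i) gives
\[
\gamma([s,\max I])\ge\frac{\theta_j^2(2^js)^q}{26C_0}\ge c\,s^{q-\alpha}m^\alpha,
\]
with $c>0$ independent of $s$ and $j$. For large $s$, this exceeds
$16\lambda m^\alpha\sum_{k\ge1}k^{-\alpha}$. Hence, for some $k\le m$, each of the
$k$ largest stepsizes in $[s,\max I]$ is at least $16\lambda(m/k)^\alpha$.

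Let $T$ be the last of these $k$ times. Cutting after each of them divides $[s,T]$
into pieces of lengths $m_1,\dots,m_k$, and $\prod_im_i\le(m/k)^k$. Apply
Lemma~\ref{lem:select} to each piece without its last step, and join the resulting
chains. The product of all factors $\beta(I_i)$ is at least
$\beta([s,T))\ge\frac12$. Therefore
\[
\chi\gamma_T\,\Sc(s,T)\ge\frac12\prod_{i=1}^k
\frac{16\chi\lambda(m/k)^\alpha}{\lambda m_i^\alpha}\ge\frac{8^k}2\ge4 .
\]

\emph{Successive windows.} Starting from $s$, apply~\eqref{eq:window} repeatedly,
each time from the index after the previous window. Now let $T\ge s$ be arbitrary,
and suppose that exactly $n$ windows end before $T$. Using Lemma~\ref{lem:select}
on the remaining part, we get $\Sc(s,T)\ge4^n/(2\lambda T^\alpha)$. Each complete
or partial window contributes a factor of at least $\frac14$ to the product in
Lemma~\ref{lem:test}(iii). Thus $2^{-s}4^{-n-1}\le C_0T^{-q}$, and
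$\Sc(s,T)\ge2^{-s-3}T^{q-\alpha}/(\lambda C_0)$.
\end{proof}

\subsection{Construction of the Hard Games}
Let $\phi_*=\arcsin\delta$. Let $\mathcal K\subset\R^2$ be the convex hull of the
origin and the arc
\[
\{(\cos\phi+\delta,\ \delta-\sin\phi):\ \phi_*\le\phi\le\pi/2\}.
\]
The arc runs from $(k_*,0)$, where $k_*=\cos\phi_*+\delta$, to
$(\delta,\delta-1)$. For $\ell\ge3K$ and $\omega\in[2,\Omega]$, define the
\emph{relay}
\begin{equation}\label{eq:relay}
\Phi(x)=\max_{k\in\mathcal K}\Bigl\{\langle k,x-o\rangle-\tfrac12\|k\|^2\Bigr\},
\qquad x=(u,w),\quad o=(\ell-\delta,\omega-\delta).
\end{equation}
It is convex and nonnegative. Its gradient $\nabla\Phi(x)=\Pi_{\mathcal K}(x-o)$
is $1$-Lipschitz, and $\partial_u\Phi\ge0\ge\partial_w\Phi$. The next lemma, also
proved in the Appendix, shows that a relay turns a displacement of $u$ into a force
on $w$ at a prescribed time.

\begin{lem}\label{lem:relay}
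The relay has the following properties.
\begin{enumerate}
\item[(i)] Let $w\ge0$. If $u\le\ell-K$, then $\Phi=0$. If $u\ge\ell+K$, then
$\nabla\Phi=(k_*,0)$.
\item[(ii)] If $w\ge\Omega$, then $\partial_w\Phi=0$.
\item[(iii)] $\Phi\ge\frac12\|\nabla\Phi\|^2$, with equality if
$\|\nabla\Phi\|<\frac12$.
\item[(iv)] Let $I=[s,n)$ satisfy $\tau(I)\le\frac14$. For every $\ell\ge3K$ there
are $\omega\in[2,\Omega]$ and points $x_t=(u_t,w_t)$, $s\le t\le n$, such that
$x_{t+1}=\beta_tx_t-\gamma_t\nabla\Phi(x_t)$ on $I$ and
\begin{gather*}
w_s=0,\qquad u_s\le\frac{\ell+(1+\delta)\gamma(I)}{\beta(I)},\qquad
u_n=\ell,\qquad\nabla\Phi(x_n)=(\delta,\delta-1),\\
u_t\ge\ell,\qquad0\le w_t\le\Omega,\qquad\|\nabla\Phi(x_t)\|\ge\tfrac12
\qquad(s\le t\le n).
\end{gather*}
\end{enumerate}
\end{lem}

\begin{theorem}\label{th:lower}
Let $q>p$. If a schedule satisfies~\eqref{eq:H}, then there is $R<\infty$ such
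that $\mathcal E_T(R)\to\infty$ on $\G_0$ as $T\to\infty$. Consequently, no
schedule attains an exponent larger than $p$ on $\G_0$.
\end{theorem}
\begin{proof}
A schedule that attains $q$ satisfies~\eqref{eq:H}, so it suffices to prove the
first claim. Choose $t_0$ with $\gamma_{t_0}\ge\lambda$, so large that
Lemma~\ref{lem:score} applies to $s=t_0+1$ and that, by Lemma~\ref{lem:test}(ii),
\begin{equation}\label{eq:beta}
\beta_t\ge-\delta\gamma_t/\Omega\qquad\text{whenever $t\ge t_0$ and }\gamma_t\ge1 .
\end{equation}
Given $T>t_0$, take a chain $t_0<\dots<t_k=T$ of largest score. Each of its
prefixes also has largest score, since a better prefix could be substituted. Let
$I_0$ be the longest interval $[s_0,t_0)$ on which $\tau_t$ vanishes. It may be
empty.

\smallskip\noindent\textbf{The game.}
The players are $0,\dots,k+1$, with $\A^0=\R$, $\A^i=[0,\infty)$ for $i\ge1$, and
$J^i(a)=\frac{\mu_0}2(a^i)^2$. Thus $M(a)=\mu_0a$. For $0\le i\le k$, apply
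Lemma~\ref{lem:relay}(iv) to $I_i$, ending at time $t_i$. Use
$\ell_i=\delta(\lambda+\gamma(I_i))$ for $i\ge1$, and a large $\ell_0$ that is
chosen below, independently of $T$. Denote the relay by $\widehat\Phi_i$ and the
initial value of its first coordinate by $U_i$. Then
\[
U_i\le(1+2\delta)\,(\lambda+\gamma(I_i))/\beta(I_i),\qquad i\ge1 .
\]
For $i<k$, the step at time $t_i$ takes its second coordinate to
\[
W_i=\beta_{t_i}w_{t_i}+(1-\delta)\gamma_{t_i}\ge(1-2\delta)\gamma_{t_i},
\]
where we used~\eqref{eq:beta}. Given $\xi_0>0$, define scales by
$\xi_{i+1}U_{i+1}=\xi_iW_i$. The last two bounds yield
\begin{equation}\label{eq:scales}
\xi_i\ge\xi_0\,\chi\gamma_{t_0}\,\Sc(t_0+1,t_i),\qquad1\le i\le k .
\end{equation}
By Lemma~\ref{lem:score}, we can fix $\xi_0$, independently of $T$, so that all
$\xi_i\ge4$. The shared constraints are
\[
g_i(a)=\Phi_i(a^i,a^{i+1})-1,\qquad
\Phi_i(x)=\xi_i^2\,\widehat\Phi_i(x/\xi_i),\qquad0\le i\le k .
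\]
On $\A$, the function $\Phi_i$ vanishes if
$a^i\le\vartheta_i:=\xi_i(\ell_i-K)$. For $i\ge1$ we have
$\ell_i-K\ge\frac23\ell_i\ge\delta U_i/4$. Since $\delta\gamma_{t_i}\ge K$ for
$i<k$,
\begin{equation}\label{eq:sep}
\vartheta_{i+1}\ge\delta\xi_iW_i/4\ge\xi_iK/5\ge\xi_i\Omega .
\end{equation}

\smallskip\noindent\textbf{Membership in $\G_0$.}
The origin is a Slater point and is the v-GNE. The gradient of $\psi([g_i]_+)$ is
$\min\{1,[\Phi_i-1]_+\}\nabla\Phi_i$. By Lemma~\ref{lem:relay}(iii), its local
Lipschitz modulus is at most $1+\|\nabla\Phi_i\|^2\le5$ where $\Phi_i\le2$.
Elsewhere it is at most $1$. Terms with indices of the same parity involve disjoint
coordinates, so $P$ is $10$-Lipschitz.

For the error bound, let $a\in\A$. For each violated constraint $i$, project
$x=(a^i,a^{i+1})$ onto $\{\Phi_i\le1\}$, obtaining $x'=(u',w')$. Then
$\Phi_i(x')=1$, and $x-x'$ is a positive multiple of $\nabla\Phi_i(x')$.
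Lemma~\ref{lem:relay}(iii) and $\xi_i\ge4$ give $\|\nabla\Phi_i(x')\|\ge1$, so
$\|x-x'\|\le g_i(a)$ by convexity. We have $\vartheta_i<u'\le a^i$ and
$w'\ge a^{i+1}$. If $w'>a^{i+1}$, then $w'\le\xi_i\Omega\le\vartheta_{i+1}$ by
Lemma~\ref{lem:relay}(ii) and~\eqref{eq:sep}.

Thus a coordinate $a^j$ is lowered only within $(\vartheta_j,\infty)$, which does
not affect $\Phi_{j-1}$. It is raised only within $[0,\vartheta_j]$, where
$\Phi_j=0$. The projections therefore change disjoint coordinates, and performing
all of them gives a point of $\A\cap\C$. Hence
$\dist(a,\A\cap\C)\le\|[g(a)]_+\|$.

\smallskip\noindent\textbf{The initial point.}
We arrange for relay $0$ to act on $a^1$ only during $[s_0,t_0]$. On that interval,
let $u_t$ be as in Lemma~\ref{lem:relay}(iv), and put
$u_{t_0+1}=\beta_{t_0}\ell_0-\delta\gamma_{t_0}$. Extend $u_t$ backward and forward
by
\begin{equation}\label{eq:seed}
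u_{t+1}=\beta_tu_t-\gamma_tk_*\iota_t,\qquad t\notin[s_0,t_0],
\end{equation}
where $\iota_t=1$ if $\pi_t/\pi_{t_0}>1$ and $\iota_t=0$ otherwise. This is
possible because $\beta_t\ne0$. Since $\pi_t\to0$, only finitely many $\iota_t$ are
nonzero. Hence $u_t=(\pi_t/\pi_{t_0})(\ell_0+O(1))$, uniformly in $t$ and $\ell_0$.

The ratios $\pi_t/\pi_{t_0}$ that differ from $1$ are bounded away from $1$. For
large $\ell_0$ we therefore have $u_t\ge\ell_0+K$ when the ratio exceeds $1$, and
$u_t\le\ell_0-K$ when it is below $1$. Outside $[s_0,t_0]$, the ratio equals $1$
only if $t>t_0$ and $\tau([t_0,t))=0$. In that case
$u_t=\ell_0-\delta\gamma_{t_0}\le\ell_0-K$. Lemma~\ref{lem:relay}(i) now gives
\begin{equation}\label{eq:seedgrad}
\nabla\widehat\Phi_0(u_t,w)=(k_*\iota_t,0)\qquad
\text{for all $w\ge0$ and }t\notin[s_0,t_0].
\end{equation}
Set $a(0)=(\xi_0u_0,0,\dots,0)$. Its norm $R$ does not depend on $T$.

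\smallskip\noindent\textbf{The trajectory.}
We claim that $a^0(t)=\xi_0u_t$ for $t\le T$, that all other coordinates vanish up
to time $s_0$, and that the following holds for $t\in I_i\cup\{t_i\}$:
\begin{itemize}
\item $(a^i,a^{i+1})$ equals $\xi_i$ times the trajectory of relay $i$;
\item $0\le a^j\le\vartheta_j$ for $1\le j<i$, and $a^j=0$ for $j>i+1$.
\end{itemize}
In such a state, \eqref{eq:sep} shows that all relays other than $0$ and $i$ vanish.
Each relay either vanishes or has gradient norm at least $\xi_j/2\ge2$, and then its
value is at least $2$. Thus $P=\sum_j\nabla\Phi_j$ at this state. Within a gap, the
claim propagates by Lemma~\ref{lem:relay}(iv), \eqref{eq:seed},
and~\eqref{eq:seedgrad}.

At time $t_i$ with $i<k$, coordinate $i+1$ jumps to $\xi_iW_i=\xi_{i+1}U_{i+1}$,
which starts the next relay. If $i\ge1$, coordinate $i$ becomes
$\xi_i[\beta_{t_i}\ell_i-\delta\gamma_{t_i}]_+\le\vartheta_i$. The coordinates
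$1\le j<i$ become $[\beta_{t_i}a^j]_+\le a^j$. This proves the claim, whatever the
sign of $\beta_{t_i}$.

Finally, $\|a(T)-a^\star\|\ge\xi_k\ell_k\ge\xi_k$, which tends to infinity
by~\eqref{eq:scales} and Lemma~\ref{lem:score}.
\end{proof}

\begin{remark}
The radius $R$ depends on the schedule, and the game depends on $T$.
Theorem~\ref{th:lower} is therefore a worst-case statement. It does not bound the
asymptotic rate on each individual game, and it does not cover schedules tuned to a
known $R$, adaptive rules, or randomized rules.
\end{remark}

\section{Centralized Scheme with Long Steps}\label{sec:upper}
We now construct a schedule with exponent $p$. For $\varepsilon>0$ and $x,z\in\A$,
let
\begin{gather*}
F=P+\varepsilon M,\qquad\nu=\varepsilon L_M,\qquad
G(x)=\dist\bigl(0,F(x)+\mathcal N_\A(x)\bigr),\\
\Delta(x,z)=\Psi(x)-\Psi(z)+\varepsilon\langle M(x),x-z\rangle .
\end{gather*}
The function $\Delta$ takes the place of a difference of objective values. It
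satisfies
\begin{gather}
\Delta(u,z)=\Delta(y,z)+\Delta(u,y)+\varepsilon\langle M(u)-M(y),y-z\rangle,
\label{eq:three}\\
-\Delta(y,u)-\nu\|u-y\|^2\le\Delta(u,y)\le\langle F(u),u-y\rangle\le G(u)\|u-y\| .
\label{eq:two}
\end{gather}
The first inequality in~\eqref{eq:two} is~\eqref{eq:three} with $z=u$. The error
bound enters only through the next lemma.

\begin{lem}\label{lem:key}
Let Assumptions~\ref{as:game} and~\ref{as:eb} hold, let $\psi$ be admissible, and put
$\Lambda=\kappa^2B^2/(4c_\psi)$. If $\varepsilon\le c_\psi S_0/(\kappa B)$, then
\begin{equation}\label{eq:key}
\Delta(a,a^\star)+\Lambda\varepsilon^2\ge\varepsilon\mu\|a-a^\star\|^2,\qquad a\in\A .
\end{equation}
\end{lem}
\begin{proof}
Let $v(a)=\|[g(a)]_+\|$. For $a\in\A$ near $a^\star$, the definition of $a^\star$
gives $\langle M(a^\star),a^\star-a\rangle\le B\dist(a,\A\cap\C)\le\kappa Bv(a)$.
Since $v$ is convex and $v(a^\star)=0$, the inequality between the outer terms
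extends along segments to all of $\A$. Hence
\begin{equation}\label{eq:M}
\langle M(a),a-a^\star\rangle\ge\mu\|a-a^\star\|^2-\kappa Bv(a).
\end{equation}
For $0\le s\le v$ we have $v\min\{s,S_0\}\ge s\min\{v,S_0\}$. It follows that
$\Psi\ge c_\psi v\min\{v,S_0\}$, as also shown in~\cite{TLB}. Thus
$\Psi-\varepsilon\kappa Bv\ge-\Lambda\varepsilon^2$.
\end{proof}

Define lists of stepsizes $h_k$, with sums $H_k$, by
\[
h_0=(1/L),\qquad h_{k+1}=(h_k,\ c_kH_k,\ h_k),\qquad c_k=\sqrt2-1-4000\,\nu H_k .
\]
The correction to $\sqrt2-1$ compensates for the absence of a potential. A
\emph{block of order $k$} consists of the $2^{k+1}-1$ steps
$x\mapsto\Pi_\A[x-\gamma F(x)]$, with $\gamma$ running through $h_k$. These are
steps of~\eqref{eq:alg} with $\tau_t=\varepsilon\gamma_t$. If
$\nu\rho^k/L\le10^{-6}$, then $0.41\le c_j\le\sqrt2-1$ for $j\le k$, and the
recursion $H_{j+1}=(\rho-4000\nu H_j)H_j$ gives
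$\rho^k/(2L)\le H_k\le\rho^k/L$. The following estimate is proved in the Appendix.

\begin{lem}\label{lem:block}
Let Assumption~\ref{as:smooth} hold, let $M$ be $L_M$-Lipschitz on $\A$, and let
$\nu\rho^k/L\le10^{-6}$. Consider a block of order $k$ from $x\in\A$ to $y$. Let its
iterates $x_t$, including $x$ and $y$, have diameter $d$. Put $H=H_k$ and
$\theta=20000\,\nu H$. For $z\in\A$, put $E(z)=\max_t\|x_t-z\|$ and
$m(z)=\max_t[-\Delta(x_t,z)]_+$. Then
\begin{gather}
\|y-z\|^2+2H\Delta(y,z)+(1-\theta)H^2G(y)^2\le\|x-z\|^2+8\nu Hd\,E(z),\label{eq:A}\\
E(z)^2\le\|x-z\|^2+4Hm(z)+16\nu HE(z)^2.\label{eq:B}
\end{gather}
\end{lem}

Let $\bar\sigma=10^{-6}\mu^2/L_M^2$. The schedule consists of phases
$k=0,1,2,\dots$. Phase $k$ runs $J$ blocks of order $k$ with parameter
$\varepsilon_k$, where
\begin{equation}\label{eq:schedule}
\varepsilon_k=\frac{\bar\sigma L}{\mu\rho^k},\qquad J=1+\lceil24/\bar\sigma\rceil .
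\end{equation}
It depends only on $\mu$, $L_M$, and $L$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:game}--\ref{as:smooth} hold and let $\psi$ be admissible.
With the schedule~\eqref{eq:schedule}, the iteration~\eqref{eq:alg} satisfies
\[
\|a(t)-a^\star\|^2\le C\,\frac{1+\|a(0)-a^\star\|^2}{t^{p}}\qquad\text{for all }t\ge1,
\]
where $C$ depends only on $\mu,L_M,L,\kappa,B,c_\psi$, and $S_0$.
\end{theorem}
\begin{proof}
Consider a phase in which $\varepsilon=\varepsilon_k$ is small enough
for~\eqref{eq:key}. Put $H=H_k$ and $\sigma=\varepsilon\mu H$. Then
Lemma~\ref{lem:block} applies, $\bar\sigma/2\le\sigma\le\bar\sigma$, and
$(\nu H)^2\le10^{-6}\sigma$. Define
\[
\eta=H\Lambda\varepsilon^2,\qquad r(a)=\|a-a^\star\|^2,\qquad
Y(a)=H\Delta(a,a^\star)+\eta,\qquad V=r+Y .
\]
By~\eqref{eq:key}, $Y\ge\sigma r$. For a block from $x$ to $y$,
Lemma~\ref{lem:block} with $z=a^\star$ gives
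\begin{equation}\label{eq:crude}
E(a^\star)^2\le2r(x)+8\eta,\qquad V(y)\le r(x)+2\eta+8\nu Hd\,E(a^\star).
\end{equation}
Since $d\le2E(a^\star)$, it follows that $V(y)\le2r(x)+3\eta$.

To obtain a contraction, we bound $d$ more carefully. By~\eqref{eq:three}
and~\eqref{eq:key},
\[
Hm(x)\le Y(x)+\nu HE(x)\sqrt{r(x)},\qquad\nu H\sqrt{r(x)}\le10^{-3}\sqrt{Y(x)} .
\]
Hence~\eqref{eq:B} with $z=x$ gives $E(x)\le3\sqrt{Y(x)}$. Using $d\le2E(x)$ and
$E(a^\star)\le E(x)+\sqrt{r(x)}$, we get $8\nu Hd\,E(a^\star)\le Y(x)/2$. Since
$Y\ge\sigma V/2$, \eqref{eq:crude} yields
\[
V(y)\le(1-\sigma/4)V(x)+2\eta .
\]

Let $r_k$ be the squared error at the start of phase $k$. Use $V(y)\le2r(x)+3\eta$
for its first block and the contraction for the others. We have
$(1-\sigma/4)^{J-1}\le\frac1{20}$ and $\eta/\sigma=\Lambda\varepsilon_k/\mu$, so
\[
r_{k+1}\le r_k/10+9\Lambda\varepsilon_k/\mu .
\]
By the first bound in~\eqref{eq:crude}, every iterate of the phase has squared error
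at most $4r_k+30\Lambda\varepsilon_k/\mu$.

The number of steps before~\eqref{eq:key} becomes valid is bounded in terms of the
listed constants. Each of them satisfies
$\|a(t+1)-a^\star\|\le(1+\gamma_tL+\tau_tL_M)\|a(t)-a^\star\|+\tau_tB$. Since
$\rho<10$, the squared error throughout phase $k$ is at most $C'(1+r_0)\rho^{-k}$.
During this phase $t\le J2^{k+2}$, so $\rho^{-k}\le(4J/t)^p$.
\end{proof}

\begin{corollary}
The largest exponent attained by a schedule on $\G_0$ is exactly
$\log_2(1+\sqrt2)$.
\end{corollary}

\begin{remark}
Inequality~\eqref{eq:B} controls the distance to $a^\star$ even directly after a long
step. This is why the exponent $p$ holds at all times here, although it cannot for
the objective gap of gradient descent~\cite{YL}. The numerical constants
in~\eqref{eq:schedule} are very conservative, and we make no claim about performance
at moderate horizons.
\end{remark}

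\section{Distributed Scheme with Long Mixing Steps}\label{sec:distr}
As in~\cite{TLB}, let each of $N$ players keep an estimate $x_i\in\R^D$ of the joint
action, whose block $x_i^i$ is its own action.

\begin{assumption}\label{as:net}
Each $\A^i$ lies in a compact box $Q^i$ known to all players. On $Q=\prod_iQ^i$, the
mapping $M$ is $L_M$-Lipschitz and the inequality of Assumption~\ref{as:smooth} holds.
The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and its positive
off-diagonal entries are the edges of a connected communication graph.
\end{assumption}

Let $\mathcal X_i$ be $Q$ with the factor $Q^i$ replaced by $\A^i$. Let
$\widetilde M_i(x_i)\in\R^D$ have $i$th block $M^i(x_i)$ and all other blocks zero.
Consider
\begin{equation}\label{eq:distr}
x_i(t+1)=\Pi_{\mathcal X_i}\Bigl[x_i(t)-\gamma_t\Bigl(P(x_i(t))+x_i(t)
-\sum_jw_{ij}x_j(t)\Bigr)-\tau_t\widetilde M_i(x_i(t))\Bigr].
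\end{equation}
The players store and exchange the same variables as in~\cite{TLB}. The differences
are that the mixing term is multiplied by $\gamma_t$ and that $P$ is evaluated before
mixing.

\begin{theorem}\label{th:distr}
Let Assumptions~\ref{as:game}, \ref{as:eb}, and~\ref{as:net} hold, and let $\psi$ be
admissible. Use the schedule~\eqref{eq:schedule} with $\mu/(2N)$ in place of $\mu$ and
$L+2$ in place of $L$. Then~\eqref{eq:distr}, started from $x_i(0)\in\mathcal X_i$,
satisfies $\sum_i\|x_i(t)-a^\star\|^2=O(t^{-p})$.
\end{theorem}
\begin{proof}
Iteration~\eqref{eq:distr} is~\eqref{eq:alg} on $\prod_i\mathcal X_i$, with the
$L_M$-Lipschitz mapping $\widetilde M=(\widetilde M_i)_i$ and the penalty
\[
\widetilde\Psi(x)=\sum_i\Psi(x_i)+\frac14\sum_{i,j}w_{ij}\|x_i-x_j\|^2 .
\]
This penalty satisfies Assumption~\ref{as:smooth} with constant $L+2$. It vanishes,
together with its gradient, at $x^\star=(a^\star,\dots,a^\star)$. The proof of
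Theorem~\ref{th:upper} uses monotonicity and the error bound only
through~\eqref{eq:key}, so it suffices to verify that inequality.

Let $a=(x_1^1,\dots,x_N^N)\in\A$ and $e^2=\sum_i\|x_i-a\|^2$. Below, $C$ denotes
constants independent of $x$. Connectivity gives $e^2\le C\widetilde\Psi(x)$.
Assumption~\ref{as:smooth} gives $\|P(a)\|^2\le2L\Psi(a)$, so convexity yields
$\Psi(a)\le\Psi(x_1)+e\sqrt{2L\Psi(a)}$. Hence $\Psi(a)\le C\widetilde\Psi(x)$. By
compactness, $\|[g(a)]_+\|^2\le C\Psi(a)$ and $e^2\le Ce$. Combining these bounds
with~\eqref{eq:M} and $\|x-x^\star\|^2\le2N\|a-a^\star\|^2+2e^2$, we obtain
\[
\langle\widetilde M(x),x-x^\star\rangle\ge\langle M(a),a-a^\star\rangle-Ce
\ge\frac{\mu}{2N}\|x-x^\star\|^2-C\sqrt{\widetilde\Psi(x)} .
\]
Since $\widetilde\Psi-C\varepsilon\widetilde\Psi^{1/2}\ge-C^2\varepsilon^2/4$, this
proves~\eqref{eq:key} with $\mu/(2N)$ in place of $\mu$.
\end{proof}

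\section{Conclusion}
Changing only the schedule improves the rate of hierarchical regularization from
$O(1/t)$ to $O(1/t^{p})$, where $p=\log_2(1+\sqrt2)$. On the Huber-penalized class
$\G_0$, no predetermined nonnegative schedule has a larger exponent: a faster rate on
two-player games forces an unbounded worst-case error on larger ones.

Our lower bound does not settle the optimal exponent for the quadratic profile, for
action sets of bounded diameter, or in a fixed dimension. In particular, we do not
claim that Theorem~\ref{th:distr} is optimal. It also remains open whether the rate on
$\G_0$ can be improved by a subpolynomial factor.

\appendix
\subsection{Proof of Lemma~\ref{lem:select}}
We first prove the scalar inequality behind the silver exponent
(cf.~\cite{ZJ,GSW,YL}):
\begin{equation}\label{eq:scalar}
1-a^p-(1-a)^p\ge a^p(1-a)^p,\qquad0\le a\le1 .
\end{equation}
Put $\eta=1/p$, $X=a^p$, and $Y=(1-X)/(1+X)$. Then~\eqref{eq:scalar} is equivalent to
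$f(X):=X^\eta+Y^\eta\ge1$. The map $X\mapsto Y$ is a decreasing involution with fixed
point $X_0=\sqrt2-1$, so it suffices to consider $[0,X_0]$. We have $f(0)=f(X_0)=1$,
and $f'$ has the sign of
\[
\tilde f(X)=(1-\eta)\log(Y/X)+2\log(1+X)-\log2 .
\]
Here $\tilde f(0+)=\infty$, $\tilde f(X_0)=0$, and
$X(1-X^2)\tilde f'(X)=-(1+\eta)X^2+2\eta X-(1-\eta)$. This concave quadratic is
negative at $0$ and positive at $X_0$. Thus $\tilde f$ decreases and then increases to
zero, so it is first positive and then negative. Therefore $f$ increases and then
decreases, and $f\ge1$.

Now place a weight $x_i=\lambda$ in each of the $n$ positions before, between, and
after the entries $b_j$. For an interval $I$ of consecutive weights, let $S(I)$ be the
sum of these weights and of the entries between them, and let
$Z(I)=(\sum_{i\in I}x_i^{1/\alpha})^\alpha$. Whenever $S(I)<Z(I)$, replace $I$ and the
entries inside it by one weight $S(I)$. This decreases both the number of weights and
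$\sum_ix_i^{1/\alpha}$. When the process stops, select the remaining entries and
relabel them $b_1,\dots,b_k$. We then have $x_i\ge\lambda+s_i$, the value $Z$ of the
whole list is at most $\lambda n^\alpha$, and
\begin{equation}\label{eq:poly}
S(I)\ge Z(I)\qquad\text{for every interval }I .
\end{equation}
Applied to two adjacent weights, \eqref{eq:poly} gives
$b_j\ge(2^\alpha-2)\lambda\ge\lambda/3$. It remains to show that~\eqref{eq:poly}
implies
\begin{equation}\label{eq:prod}
\prod_{j=1}^k\chi b_j\ge\frac1Z\prod_{i=0}^kx_i .
\end{equation}
We use induction on $k$. The case $k=0$ is trivial. For $k=1$, put
$a=(x_0/Z)^{1/\alpha}$. By~\eqref{eq:scalar} and $a(1-a)\le\frac14$,
\[
\frac{b_1}Z\ge1-a^\alpha-(1-a)^\alpha\ge(a(1-a))^p\ge\frac{(a(1-a))^\alpha}\chi
=\frac{x_0x_1}{\chi Z^2}.
\]
For $k\ge2$, fix the weights and minimize $\prod_jb_j$ subject to~\eqref{eq:poly}. A
minimizer exists because all $b_j\ge\lambda/3$. At the minimizer, \eqref{eq:poly} is an
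equality for some proper interval $I$ with at least two weights. Otherwise
$(b_1+t,b_2-t)$ would be feasible for all small $|t|$, and the product is strictly
concave in $t$. Apply the induction hypothesis inside $I$, and also to the list in
which $I$ is replaced by the weight $S(I)=Z(I)$. Both lists satisfy~\eqref{eq:poly}.
The product of the two inequalities is~\eqref{eq:prod}.\qed

\subsection{Proof of Lemma~\ref{lem:relay}}
Associate with $x=(u,w)$ the vector $y=(r,z)=(u-\ell,\omega-w)$, and write
$\mathbf n(\phi)=(\cos\phi,\sin\phi)$. By the optimality condition for the projection
onto $\mathcal K$, the gradient $\nabla\Phi(x)$ is the arc point with angle $\phi$ in
each of the following cases:
\begin{enumerate}
\item[(a)] $y$ is a multiple of $\mathbf n(\phi)$ with factor at least $1$;
\item[(b)] $\phi=\phi_*$, and $y-\mathbf n(\phi_*)$ has argument in $[-\pi/2,\phi_*]$.
\end{enumerate}

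\emph{Parts (i)--(iii).} If $u\le\ell-K$ and $w\ge0$, every arc point $k$ satisfies
$\langle k,x-o\rangle\le\delta(\delta-K)+\Omega\le0$. Hence $\Phi=0$. If $u\ge\ell+K$
and $w\ge0$, then $r\ge1+\Omega/\delta$ and $z\le\Omega$, so (b) applies. If
$w\ge\Omega$, replacing $k=(k_1,k_2)$ by $(k_1,0)\in\mathcal K$ does not decrease the
objective in~\eqref{eq:relay}. This proves (ii). For $k=\nabla\Phi(x)$ we have
$\langle k,x-o-k\rangle\ge0$, because $0\in\mathcal K$. Equality holds if $k=0$ or if
$k$ can be scaled up within $\mathcal K$. Every ray from the origin through
$\mathcal K\setminus\{0\}$ meets the arc, whose points have norm at least
$1-\sqrt2\delta>\frac12$. This proves (iii).

\emph{Backward recursion.} Fix $\omega\in[2,\Omega]$. Set $y_n=(0,2)$ and
$\phi_n=\pi/2$. For $t=n-1,\dots,s$, define
\begin{gather*}
\hat y_t=(\hat r_t,\hat z_t)=y_{t+1}+\gamma_t\delta\,(1,-1)+(1-\beta_t)(\ell,-\omega),\\
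\phi_t=\max\{\phi_*,\arg\hat y_t\},\qquad
y_t=\bigl(\hat y_t+\gamma_t\mathbf n(\phi_t)\bigr)/\beta_t .
\end{gather*}
Since $\ell\ge\omega$, every $y_t$ and $\hat y_t$ has a nonnegative first coordinate
and a coordinate sum of at least $2$. The recursion is thus well defined and continuous
in $\omega$, and $\|y_t\|\ge1$. In the original coordinates it reads
\begin{equation}\label{eq:forward}
u_{t+1}=\beta_tu_t-\gamma_t(\cos\phi_t+\delta),\qquad
w_{t+1}=\beta_tw_t+\gamma_t(\sin\phi_t-\delta).
\end{equation}
This gives all the claims about $u_t$.

\emph{Length of the bend.} Call $t$ a bending time if $\phi_t>\phi_*$. At such a time
$\arg y_t=\phi_t$, and at other times $\arg y_t\le\phi_*$. If $t<n$ is a bending time,
then $0<\hat z_t\le z_{t+1}$ and $\hat r_t\ge r_{t+1}+\delta\gamma_t$. Hence $t+1$ is
also a bending time. With $T_t=\cot\phi_t\le1/\delta$, we obtain
\[
T_t-T_{t+1}\ge\frac{\delta\gamma_t}{\hat z_t},\qquad
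\beta_tz_t\le\hat z_t+\gamma_t\le z_{t+1}\exp\Bigl(\frac{T_t-T_{t+1}}\delta\Bigr).
\]
Since $z_n=2$, $T_n=0$, and $\beta(I)\ge\frac12$, the second inequality gives
$z_t\le4\exp(\delta^{-2})$ at all bending times. Summing the first one then shows that
the stepsizes at the bending times in $I$ add up to at most $\Omega-2$.

\emph{Choice of $\omega$.} By~\eqref{eq:forward}, $\omega-2=w_n=\beta(I)w_s+\Sigma$,
where $0\le\Sigma\le\Omega-2$. Thus $w_s\le0$ for $\omega=2$ and $w_s\ge0$ for
$\omega=\Omega$. Choose $\omega$ with $w_s=0$. Then $0\le w_t\le\Omega$
by~\eqref{eq:forward}. At bending times, (a) applies. At all earlier times, $w_t=0$, so
$z_t=\omega\ge2$ and $\arg y_t\le\phi_*$, and (b) applies. Hence $\nabla\Phi(x_t)$ is
always the arc point with angle $\phi_t$, and~\eqref{eq:forward} is the required
recursion.\qed

\subsection{Proof of Lemma~\ref{lem:block}}
\emph{Order $0$.} Here $H=1/L$ and $d=\|x-y\|\le2E(z)$. Let
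$\mathbf e=x-y-H(P(x)-P(y))$. Assumption~\ref{as:smooth} implies $\|\mathbf e\|\le d$.
Since $(x-y)/H-F(x)\in\mathcal N_\A(y)$, we have $HG(y)\le\|\mathbf e\|+\nu Hd$, and
therefore $H^2G(y)^2\le\|\mathbf e\|^2+3\nu Hd^2$. The projection inequality, convexity,
and Assumption~\ref{as:smooth} give
\begin{gather*}
\|y-z\|^2+d^2+2H\langle F(x),y-z\rangle\le\|x-z\|^2,\\
\langle P(x),y-z\rangle\ge\Psi(y)-\Psi(z)-\langle P(x)-P(y),x-y\rangle
+\tfrac H2\|P(x)-P(y)\|^2 .
\end{gather*}
Together they yield
$\|y-z\|^2+2H\Delta(y,z)+\|\mathbf e\|^2\le\|x-z\|^2+2\nu Hd\,E(z)$. This
proves~\eqref{eq:A}, which implies~\eqref{eq:B} at this order.

\emph{Induction step.} Let $H$, $\theta$, and $c$ refer to order $k-1$, so that the new
sum is $H'=(2+c)H\ge2.41H$. The block consists of a first half from $x$ to $u$, a step
of size $cH$ from $u$ to $v$, and a second half from $v$ to $y$. The symbols $d$, $E$,
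and $m$ refer to the whole block. Write $G_u=HG(u)$ and $G_y=HG(y)$. The projection
inequality and~\eqref{eq:two} give, for all $z\in\A$,
\begin{equation}\label{eq:long}
\|v-z\|^2+2cH\Delta(u,z)\le\|u-z\|^2+2cG_u\|u-v\|-\|u-v\|^2\le\|u-z\|^2+c^2G_u^2 .
\end{equation}
In particular, $\|v-u\|\le cG_u$.

Adding~\eqref{eq:long} to~\eqref{eq:A} for the first half, and using $c^2\le1-\theta$,
gives $\|v-z\|^2\le\|x-z\|^2+3Hm(z)+16\nu HE(z)^2$. Combined with~\eqref{eq:B} for the
two halves, this proves~\eqref{eq:B} for the whole block, since $7H\le4H'$ and
$32H\le16H'$.

Let $\varrho$ be the largest distance from $u$ to an iterate of the second half.
Apply~\eqref{eq:B} to that half with $z=u$, and use~\eqref{eq:two}. This gives
$\varrho^2\le c^2G_u^2+4G_u\varrho+20\nu H\varrho^2$, so $\varrho\le5G_u$. Next, add
three inequalities: \eqref{eq:A} for the second half with $z=u$, the same with $z=y$,
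and~\eqref{eq:long} with $z=y$. The result is
\[
2H\Delta(y,u)+2cH\Delta(u,y)+2(1-\theta)G_y^2\le2c^2G_u^2+48\nu H\varrho^2 .
\]
By~\eqref{eq:two} and $\varrho\le5G_u$, it follows that
\begin{equation}\label{eq:local}
2(1-c)H\Delta(u,y)\ge2(1-\theta)G_y^2-(2c^2+1250\,\nu H)G_u^2 .
\end{equation}

For general $z$, add~\eqref{eq:A} for both halves and~\eqref{eq:long}. Expand
$\Delta(u,z)$ by~\eqref{eq:three}, whose last term is at least $-\nu d\,E(z)$. Then
apply~\eqref{eq:local}, multiplied by $(1+c)/(1-c)\le3$. With
$\varphi(c)=(3+c)/(1-c)$, we obtain
\begin{multline*}
\|y-z\|^2+2H'\Delta(y,z)+(1-\theta)\varphi(c)G_y^2
+\bigl[1-\theta-c^2\varphi(c)-3750\,\nu H\bigr]G_u^2\\
\le\|x-z\|^2+19\nu Hd\,E(z).
\end{multline*}
Both $c^2\varphi(c)$ and $\varphi(c)/(2+c)^2$ equal $1$ at $c=\sqrt2-1$. On
$[0.41,\sqrt2-1]$, the derivative of the first is at least $6$, and that of the second
is at most $2$. Hence $c^2\varphi(c)\le1-24000\,\nu H$, so the bracket is nonnegative.
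Also,
\[
(1-\theta)\varphi(c)H^2\ge(1-28000\,\nu H)H'^2\ge(1-20000\,\nu H')H'^2 .
\]
Since $19H\le8H'$, this proves~\eqref{eq:A} for the whole block.\qed

\begin{thebibliography}{99}
\bibitem{TLB} T. Tatarenko, P. Latafat, and A. Bemporad, ``A hierarchical variational
inequality approach to generalized Nash equilibrium seeking with nonlinear shared
constraints,'' arXiv:2611.10172, 2026.
\bibitem{Yamada} I. Yamada, ``The hybrid steepest descent method for the variational
inequality problem over the intersection of fixed point sets of nonexpansive
mappings,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and
Their Applications}. Elsevier, 2001, pp.~473--504.
\bibitem{Barros} P. Barros, R. Behling, V. Guigues, and L.-R. Santos, ``New operator
designs for Halpern iterations with explicit rates under H\"older error bounds,''
arXiv:2601.14451, 2026.
\bibitem{Bot} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek, and D. A. Hulett, ``Fast
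diagonal methods for hierarchical variational inequalities,'' arXiv:2612.45819.
\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex
problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40,
pp.~120--145, 2011.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging,''
Parts I and II, arXiv:2309.07879 and arXiv:2309.16530, 2023.
\bibitem{BA} J. Bok and J. M. Altschuler, ``Accelerating proximal gradient descent via
silver stepsizes,'' arXiv:2412.05497, 2024.
\bibitem{MC} J. Ma and Y. Chen, ``A lower bound for stepsize-based acceleration of
gradient descent,'' arXiv:2608.10418, 2026.
\bibitem{YL} Y. Ye and K. Liu, ``Silver rate is (almost) optimal for gradient
descent,'' arXiv:2609.09152, 2026.
\bibitem{LY} K. Liu and Y. Ye, ``Silver rate is (almost) optimal for gradient descent:
The strongly convex case,'' arXiv:2609.26873, 2026.
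\bibitem{JH} Y. Jeong and Y. Hong, ``Silver rate is sharp for gradient descent,''
arXiv:2611.30100, 2026.
\bibitem{ZLDC} Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen, ``Anytime acceleration of
gradient descent,'' in \emph{Proc. Conf. Learning Theory}, 2025.
\bibitem{ZJ} Z. Zhang and R. Jiang, ``Accelerated gradient descent by concatenation of
stepsize schedules,'' arXiv:2410.12395, 2024.
\bibitem{GSW} B. Grimmer, K. Shu, and A. L. Wang, ``Composing optimized stepsize
schedules for gradient descent,'' arXiv:2410.16249, 2024.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational
Inequalities and Complementarity Problems}. Springer, 2003.
\end{thebibliography}

\end{document}
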